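# Only Pegram's Operator Solves Lancaster's Problem for Autoregressions with Skellam Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Poisson INAR(1) and Gaussian AR(1) models have polynomial conditional moments of every order, forward and backward in time. We determine all models with Skellam margins that share this property. They are the Pegram mixtures of repeating the last value, changing its sign and drawing a new value. This solves Lancaster's problem for all Skellam distributions. The proof rests on a general criterion: any further solution forces certain recurrence coefficients of the marginal orthogonal polynomials to be ratios of bounded analytic functions of the degree. The criterion also settles all margins with unequal Poisson-type tails. Finally, for a wide class of light-tailed margins, no signed thinning operator has polynomial conditional moments even in the forward direction alone.

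*Key words and phrases*: Skellam distribution, Pegram's operator, Lancaster probabilities, Signed thinning, Orthogonal polynomials.

## 1 Introduction

Differenced counts take values in $\mathbb Z$, and many autoregressive models have been designed for them. Kim and Park [9] and Kachour and Truquet [8] used signed thinning operators. Freeland [5] took the difference of two Poisson autoregressions. Alzaid and Omair [2] introduced extended binomial thinning and the PDINAR(1) model with Skellam margins. Wu and Wang [18] combined this thinning with the mixing operator of Pegram [13].

These models imitate the Poisson INAR(1) model [1]. Its conditional moments are polynomials in both directions of time, so its moment equations are closed and orthogonal polynomials diagonalize its transition operator. Extended binomial thinning loses this structure, because its conditional variance contains a ratio of Bessel functions. Accordingly, the variance formula in [18] is not closed, and the Yule–Walker method there starts from likelihood estimates. We ask whether a better operator exists.

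This is a case of Lancaster's problem [11]: find all pairs with given margins whose conditional moments are polynomials in both directions. Sarmanov and Bratoeva [14] solved it for normal margins, Griffiths [7] for gamma margins, and Gasper [6] for a large range of beta margins. Koudou [10] treated Poisson and negative binomial margins. Each of these solutions contains infinitely many extreme points. Tyan and Thomas [16] found a general necessary condition from the leading coefficients of the conditional moments. Letac [12] and Szabłowski [15] survey the subject, and [15] proposes the description of such laws under given support and marginal assumptions as a direction for study.

We show that for Skellam margins there are at most three extreme points. To our knowledge, this is the first classical distribution with infinite support for which the solution is known to collapse in this way. We start from the idea of Tyan and Thomas and extend it to the lower-order coefficients.

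Section 2 gives definitions and basic properties. Section 3 states the results, Section 4 shows that their hypotheses are needed, and Section 5 concludes. The proofs are in the Appendix.

## 2 Definition and Basic Properties

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

### 2.1 Skellam Distribution

For $\theta_1,\theta_2>0$, the Skellam law $PD(\theta_1,\theta_2)$ has masses $p(x)=e^{-\theta_1-\theta_2}(\theta_1/\theta_2)^{x/2}I_{|x|}(2\sqrt{\theta_1\theta_2})$, where
$$I_x(2\theta)=\frac{\theta^x}{\Gamma(x+1)}\sum_{m\ge0}\frac{\theta^{2m}}{m!\,(x+1)_m}.\tag{1}$$
In particular,
$$p(x)\asymp\theta_1^x/x!,\qquad p(-x)\asymp\theta_2^x/x!\qquad(x\ge0).\tag{2}$$

### 2.2 Pegram's Operator

We write
$$Y=(\phi_+,X)*(\phi_-,-X)*(1-\phi_+-\phi_-,\varepsilon)\tag{3}$$
when $Y$ equals $X$, $-X$ or $\varepsilon$ with the indicated probabilities. The choice, $X$ and $\varepsilon$ are independent.

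### 2.3 Models and Properties

Think of $(X,Y)$ as $(Z_{t-1},Z_t)$, and put $K(x,y)=P(Y=y\mid X=x)$. The pair is *forward polynomial* if, for every $n$, $E[Y^n\mid X=x]$ is a polynomial of degree at most $n$. It is a *Lancaster pair* if $(Y,X)$ is also forward polynomial. For reversible models the two notions agree.

We consider margins $p$ that are positive on $\mathbb Z$ and satisfy one of the following conditions as $|x|\to\infty$.

**(C1)** $-\log p(x)\asymp|x|\ell(|x|)$ for a positive nondecreasing function $\ell$.

**(C2)** $-\log p(x)\sim|x|\ell(|x|)$ for a nondecreasing function $\ell\to\infty$.

Skellam laws satisfy both. Under (C1), polynomials are dense in $L^2(p)$. Let $P_n$ be the monic orthogonal polynomials, $h_n=\|P_n\|^2$ and $a_n=h_n/h_{n-1}$, so that $xP_n=P_{n+1}+b_nP_n+a_nP_{n-1}$.

Let $(X,Y)$ be forward polynomial with both margins $p$. We use four properties. The first is from [16].

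**(P1)** The coefficient $\lambda_n$ of $x^n$ in $E[Y^n\mid X=x]$ is an eigenvalue of the contraction $K$ on $L^2(p)$, so $|\lambda_n|\le1$. By the method of moments, the conditional law of $Y/x$ converges as $|x|\to\infty$ to that of a variable $A\in[-1,1]$ with $EA^n=\lambda_n$. We call $A$ the *slope*.

**(P2)** For a Lancaster pair, $E[P_m(X)P_n(Y)]=0$ when $m\ne n$. Hence $KP_n=\lambda_nP_n$, and the law of $A$ determines $K$.

**(P3)** If $A$ takes finitely many values $\alpha_1,\dots,\alpha_m$, then
$$\sup_xE\big[\min_j(Y-\alpha_jx)^2\mid X=x\big]<\infty.$$
Indeed, $E[\prod_j(Y-\alpha_jx)^2\mid X=x]$ is a polynomial, nonnegative on $\mathbb Z$, whose $x^{2m}$ coefficient vanishes. So its degree is at most $2m-2$. All factors but the smallest are at least $cx^2$.

**(P4)** We have $K(x,y)\le P(Y=y)/P(X=x)$. Under (C1) this gives $K(x,y)\le Ce^{-c|y|}$ for $|y|\ge C(1+|x|)$. Under (C2) it gives, for every $\epsilon>0$, the bound $K(x,y)\le Ce^{-c|y|\ell(|y|)}$ for $|y|\ge(1+\epsilon)|x|$.

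We call $p$ **rigid** if $A\in\{-1,0,1\}$ almost surely for every Lancaster pair with both margins $p$. For symmetric $p$, by (P2), this means that every such pair has the form (3).

## 3 Characterization

### 3.1 Skellam Margins

**Theorem 1.** *Let $X\sim PD(\theta_1,\theta_2)$ and $Y\sim PD(\theta_3,\theta_4)$, with all parameters positive. Then $(X,Y)$ is a Lancaster pair if and only if its law is given by (3), where $\varepsilon$ has the law of $Y$ and*

- *$\phi_+=0$ unless $(\theta_3,\theta_4)=(\theta_1,\theta_2)$;*
- *$\phi_-=0$ unless $(\theta_3,\theta_4)=(\theta_2,\theta_1)$.*

*Proof.* See Appendix A.5.

**Remark 1.** A stationary Skellam Markov chain with polynomial conditional moments in both directions is therefore a Pegram process, with autocorrelation $(\phi_+-\phi_-)^k$. Negative autocorrelation is possible only if $\theta_1=\theta_2$.

### 3.2 General Margins

Let $\mathbb H_\sigma=\{\operatorname{Re}\nu>\sigma\}$. A sequence $(t_k)$ belongs to the class $\mathcal N$ if there are bounded analytic functions $f$ and $g\not\equiv0$ on some $\mathbb H_\sigma$ such that $g(k)t_k=f(k)$ for all large $k$.

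**Theorem 2.** *Suppose that $p$ satisfies (C1) and is not rigid. Then $(a_{2k+1})$ or $(a_{2k}+a_{2k+1})$ belongs to $\mathcal N$. If $p$ is symmetric, then $(h_{2k+2}/h_{2k})\in\mathcal N$, and $g$ can be chosen nonzero at all large integers.*

*Proof.* See Appendix A.2.

**Theorem 3.** *(a) If $p$ satisfies (2) with $\theta_1\ne\theta_2$, then $p$ is rigid, and every Lancaster pair with both margins $p$ has the form (3) with $\phi_-=0$.*

*(b) Let $p$ be symmetric and satisfy (C2). Among the zero-modified laws proportional to $p+M\delta_0$, $M>-p(0)$, at most one is not rigid.*

*Proof.* See Appendix A.3.

### 3.3 Forward Moments Only

**Theorem 4.** *Let $p$ satisfy (C2), and let $(X,Y)$ be forward polynomial with both margins $p$. If the slope takes finitely many values, they lie in $\{-1,0,1\}$.*

*Proof.* See Appendix A.6.

**Remark 2.** Consider any signed thinning operator with conditional mean $\pm\alpha x$ and conditional variance $o(x^2)$, where $0<\alpha<1$. Adding an innovation as in [2], or mixing with one as in [18], gives a slope in $\{0,\pm\alpha\}$. By Theorem 4, no such model with a stationary law satisfying (C2) has polynomial conditional moments of all orders.

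## 4 Examples

**Example 1 (two-sided support is needed).** The Poisson INAR(1) model gives a Lancaster pair with constant slope $\alpha\in(0,1)$.

**Example 2 (light tails are needed).** For $x\ge0$, let $U_x$ be uniform on $\{-x,\dots,x\}$, and put $U_{-1-x}=U_x$. With $B_n$ the Bernoulli polynomials,
$$EU_x^n=\frac{B_{n+1}(x+1)-B_{n+1}(-x)}{(n+1)(2x+1)},$$
which is a polynomial in $x\in\mathbb Z$ of degree at most $n$. Consider the symmetric joint law
$$P(X=x,Y=y)\propto\frac1{\cosh(x+\frac12)+\cosh(y+\frac12)}.$$
With $g(v)=\frac12\tanh(v/2)$, the right side equals $\{g(y+x+1)-g(y-x)\}/\sinh(x+\frac12)$. Telescoping shows that, given $X=x$, the variable $Y$ is $U_x$ plus an independent variable with masses $g(m+1)-g(m)$. So this is a Lancaster pair whose slope is uniform on $[-1,1]$. Its margin is proportional to $(2x+1)/\sinh(x+\frac12)$, a weight of the type studied by Carlitz [4], and has exponential tails.

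**Example 3 (both directions are needed in Theorem 1).** Let $X\sim PD(\theta,\theta)$. By (2), the law of $U_X$ is at most $Cp$. So for small $\phi>0$ there is an innovation $\varepsilon$ such that $Y=(\phi,U_X)*(1-\phi,\varepsilon)$ has law $p$. This pair is forward polynomial and is not of the form (3).

## 5 Conclusion and Prospect

For Skellam margins, the polynomial structure of Poisson INAR(1) is available only through Pegram's operator. The failure of moment closure under extended binomial thinning cannot be repaired by choosing another thinning operator. We do not know whether every law satisfying (C2) is rigid. The discrete Laplace and bivariate Skellam distributions also remain to be treated.

## A Appendix

Auxiliary letters are local to each subsection.

### A.1 Preliminaries

Besides the Phragmén–Lindelöf, two-constants and Paley–Wiener–Schwartz theorems, we use the following facts [3, Chapters 6, 7 and 10].

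**(F1) Blaschke.** If $f\not\equiv0$ is bounded and analytic on $\mathbb H_\sigma$ and vanishes at distinct positive points $x_j\to\infty$, then $\sum1/x_j<\infty$.

**(F2) Ahlfors–Heins.** For every bounded analytic $f\not\equiv0$ on $\mathbb H_\sigma$ there is a finite $\kappa$ such that $R^{-1}\log|f(\sigma+Re^{i\beta})|\to-\kappa\cos\beta$ for almost every $|\beta|<\pi/2$.

**(F3) Cartwright.** An entire function of exponential type at most 1 that is bounded by 1 on $\mathbb Z$ is bounded on $\mathbb R$ by an absolute constant. A function of exponential type on a closed right half-plane that is bounded on the boundary line and at the integers is bounded on the real half-line.

Call a sequence *tame* if, for large $k$, it is interpolated by an analytic function on some $\mathbb H_\sigma$ bounded by $C|\nu|^CC^{\operatorname{Re}\nu}$. Tame sequences belong to $\mathcal N$. The class $\mathcal N$ is closed under sums, products and shifts. If $(d_kt_k)\in\mathcal N$, where $(d_k)$ is tame and not eventually zero, then $(t_k)\in\mathcal N$.

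**Lemma 1.** *Let $(t_k)\in\mathcal N$, with functions $f,g$.*

*(a) If $t$ is real and $t_{k_j}t_{k_{j+1}}<0$ along an increasing sequence, then $\sum1/k_j<\infty$.*

*(b) If $t_k=O(e^{-Mk})$ for every $M$, then $f\equiv0$.*

*Proof.* (a) The function $F(\nu)=f(\nu)\overline{g(\bar\nu)}+\overline{f(\bar\nu)}g(\nu)$ is bounded, analytic and real on the real axis, and $F(k)=2|g(k)|^2t_k$. So it vanishes somewhere in each late interval $[k_j,k_{j+1}]$. If the sum diverged, (F1) would give $F\equiv0$, then $g(k_j)=0$ for large $j$, and then $g\equiv0$.

(b) Apply (F3) and Phragmén–Lindelöf to $e^{M\nu}f(\nu)$. This gives $|f(\nu)|\le\|f\|_\infty e^{-M(\operatorname{Re}\nu-\sigma-1)}$ on $\mathbb H_{\sigma+1}$. Let $M\to\infty$. ∎

### A.2 Proof of Theorem 2

Take a Lancaster pair with $P(0<|A|<1)>0$, and write
$$m_n(x)=E[Y^n\mid X=x]=\sum_{j=0}^n\kappa_{n,j}x^{n-j}.$$

**Step 1. For each $j$, the sequences $(\kappa_{2k,j})$ and $(\kappa_{2k+1,j})$ are tame.** By (P4), $E[|Y|^n\mid X=x]\le C^n(n+|x|)^n$. Lagrange interpolation at $0,\dots,n$ gives $|m_n(z)|\le C^n(n+|z|)^n$ for complex $z$. Hence, for a small $u_0$ and $|u|\le u_0$,
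$$\Phi(z,u)=\sum_nm_n(z)\frac{(iu)^n}{n!}\quad\text{satisfies}\quad|\Phi(z,u)|\le3e^{C|uz|},\qquad Cu_0\le1.$$
For real $u$ and integer $z$ this is a characteristic function. By (F3), it is therefore uniformly bounded for real $u$ and real $z$.

The function
$$G(u,t)=\Phi(t/u,u)=\sum_ju^jg_j(t),\qquad g_j(t)=\sum_{n\ge j}\frac{i^n\kappa_{n,j}}{n!}t^{n-j},$$
is analytic in $|u|\le u_0$, is at most $3e^{C|t|}$, and is bounded for real $u,t$. For real $t$, the two-constants theorem on the two half-discs shows that $G$ is uniformly bounded on $|u|\le c/(1+|t|)$. Cauchy's estimate gives $|g_j(t)|\le C_j(1+|t|)^j$.

Since $g_j$ has exponential type, it is the Fourier transform of a compactly supported distribution. Thus, for such a distribution $T_j$,
$$\kappa_{n,j}=\frac{n!}{(n-j)!}\langle T_j,\alpha^{n-j}\rangle.$$
As $T_j$ has finite order, $\langle T_j,|\alpha|^{2\nu}\rangle$ and $\langle T_j,\alpha|\alpha|^{2\nu}\rangle$ are analytic for large $\operatorname{Re}\nu$ and are at most $C|\nu|^CC^{\operatorname{Re}\nu}$. This proves the claim.

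**Step 2. Comparison of coefficients.** Write $P_n=x^n-s_nx^{n-1}+c_nx^{n-2}+\cdots$. The equation $KP_n=\lambda_nP_n$ and the recurrence give
$$(\lambda_{n-1}-\lambda_n)s_n=\kappa_{n,1},\qquad(\lambda_{n-2}-\lambda_n)c_n=s_n\kappa_{n-1,1}-\kappa_{n,2},\tag{4}$$
$$a_n=c_n-c_{n+1}+s_n(s_{n+1}-s_n).\tag{5}$$
By (P1), $\lambda_{2k}-\lambda_{2k+1}$ and $\lambda_{2k}-\lambda_{2k+2}$ are positive. In particular $(s_{2k+1})\in\mathcal N$.

If $\lambda_{2k-1}-\lambda_{2k}$ is not eventually zero, (4) gives $(s_{2k}),(c_{2k})\in\mathcal N$. Adding (5) for $n=2k$ and $n=2k+1$ gives $(a_{2k}+a_{2k+1})\in\mathcal N$.

Otherwise $\lambda_{2k-1}-\lambda_{2k+1}>0$ for large $k$, so $(c_{2k+1})\in\mathcal N$. For large even $n$, (4) now reads $(\lambda_{n-2}-\lambda_n)(c_n-s_ns_{n-1})=-\kappa_{n,2}$. Then (5) gives $(a_{2k+1})\in\mathcal N$.

For symmetric $p$, write $P_{2k}=x^{2k}+c_{2k}x^{2k-2}+d_{2k}x^{2k-4}+\cdots$. Then $(c_{2k})\in\mathcal N$ by (4), and
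$$(\lambda_{2k}-\lambda_{2k-4})d_{2k}=\kappa_{2k,4}+c_{2k}\kappa_{2k-2,2}.$$
Expanding $x^2P_{2k}$ gives $h_{2k}/h_{2k-2}=d_{2k}-d_{2k+2}-(c_{2k}-c_{2k+2})c_{2k}$. This sequence is in $\mathcal N$, and none of the denominators used vanishes at a large integer. ∎

### A.3 Proof of Theorem 3

Put $w(x)=\theta_1^x/x!$ and $w(-x)=\theta_2^x/x!$ for $x\ge0$. Let $w_0\ge w_1\ge\cdots$ be these numbers in decreasing order. For large $n$, the $n$ largest occupy an interval whose endpoints are asymptotic to $\pm n/2$.

**Lemma 2.** *Under (2), $h_n\asymp n!^2w_n$. Hence $a_n\asymp n^2w_n/w_{n-1}$.*

*Proof. Upper bound.* Let the $n$ largest values occupy $-l<x<r$. Then $r+l=n+1$ and $w_n=\max\{w(r),w(-l)\}$. The numbers $t_1=(n+1)\theta_1/r$ and $t_2=(n+1)\theta_2/l$ are bounded. Define
$$P(x)=\operatorname*{Res}_{\zeta=1}\frac{\zeta^{x+l-1}e^{-t_1\zeta-t_2/\zeta}}{(\zeta-1)^{n+1}}.$$
This polynomial has degree $n$ and leading coefficient $e^{-t_1-t_2}/n!$. On $\mathbb Z$ it is the difference $P_+-P_-$ of the contour integrals over $|\zeta|=R=\sqrt{r/\theta_1}$ and $|\zeta|=\sqrt{\theta_2/l}$.

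On the first circle the integrand is $\zeta^{x-r-1}F(\zeta)$, where
$$\log|F|=\operatorname{Re}\{(n+1)/\zeta-t_1\zeta\}+O(1)=O(1),$$
because $t_1R^2=n+1$. Parseval's identity gives $\sum_xP_+(x)^2R^{-2(x-r)}\le C$. Comparing successive ratios shows that $w(x)\le w(r)R^{-2(x-r)}$ on $\mathbb Z$ for large $r$. So $\|P_+\|^2\le Cw(r)$, and symmetrically $\|P_-\|^2\le Cw(-l)$. Since $P_n$ has the least norm among monic polynomials of degree $n$, the upper bound follows.

*Lower bound.* Now let the $n+1$ largest values occupy $-l\le x\le r$. Then $r+l=n$ and $w_n=\min\{w(r),w(-l)\}$. With $t_1=n\theta_1/r$ and $t_2=n\theta_2/l$, define $\eta$ by
$$\hat\eta(\zeta)=\sum_x\eta(x)\zeta^x=\zeta^r(1-1/\zeta)^ne^{t_1\zeta+t_2/\zeta}.$$
Then $\sum\eta P_n=n!\,e^{t_1+t_2}$, so $n!^2\le Ch_n\sum\eta^2/w$ by Cauchy–Schwarz.

On $|\zeta|=R\ge1$, put $\tau=\theta_1R^2$. The inequality $\log|1-v|\le-\operatorname{Re}v+|v|^2/2$ gives
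$$\log|\zeta^{-r}\hat\eta(\zeta)|\le C\{1+|\tau-r|/\sqrt\tau+r/\tau\}.$$
For $x\ge0$ we have $1/w(x)\le e^{\theta_1}\int_{\theta_1}^\infty(\tau/\theta_1)^xe^{-\tau}d\tau$. By Parseval's identity on each circle,
$$\sum_{x\ge0}\frac{\eta(x)^2}{w(x)}\le\frac C{w(r)}E\Big[e^{C|V-r|/\sqrt V+Cr/V};\,V\ge\theta_1\Big],$$
where $V$ is gamma distributed with shape $r+1$. For each fixed $\epsilon>0$, the contribution of $V\ge\epsilon r$ is bounded, by the gamma moment generating function. The contribution of $V<\epsilon r$ is at most $e^{Cr}(e\epsilon)^r$, which is bounded for small $\epsilon$. The sum over $x\le0$ is treated symmetrically. So $\sum\eta^2/w\le C/w_n$. ∎

**Proof of (a).** By reflection, assume $\gamma=\log(\theta_1/\theta_2)>0$. Put
$$\Lambda_d(l)=\log\frac{w(-l)}{w(l+d)}=\log\frac{(l+d)!}{l!}-d\log\theta_1-\gamma l.$$
For $d\to\infty$ and $l\asymp d\log d$, a unit step in $l$ changes $\Lambda$ by $-\gamma+o(1)$, and a unit step in $d$ changes it by $\log l+O(1)$. So there are $l_d\sim\gamma^{-1}d\log d$ with $|\Lambda_d(l_d)|\le\gamma$ and $l_{d+1}-l_d\sim\gamma^{-1}\log l_d$. At $l_d'=\lfloor(l_d+l_{d+1})/2\rfloor$ we have $\Lambda_d(l_d')\sim-\frac12\log l_d$.

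For $n=2l_d+d$, the values $w_{n-1},w_n$ are $w(l_d+d),w(-l_d)$ in some order. Lemma 2 gives $a_n\asymp n^2$. For $|n-2l_d'-d|\le2$, the ordered values alternate between the two sides, with ratios $n^{-1/2+o(1)}$. So $a_n=n^{3/2+o(1)}$ there.

Take $d$ odd, and let $t_k$ be either $a_{2k+1}$ or $a_{2k}+a_{2k+1}$. Then $t_k^4-k^7$ is positive at $k=l_d+(d-1)/2$ and negative at $k=l_d'+(d-1)/2$. These indices interlace, and $\sum1/(d\log d)$ diverges over odd $d$. By Lemma 1(a), $t\notin\mathcal N$. Theorem 2 shows that $p$ is rigid.

Suppose that $P(A=-1)>0$. By (P3), there is an $L$ such that $P(|Y+x|\le L\mid X=x)\ge c$ for large $x$. Hence $p(x)\le C\max_{|j|\le L}p(-x+j)$, which contradicts $\theta_1>\theta_2$. So $A\in\{0,1\}$, and (P2) finishes the proof.

**Proof of (b).** Suppose that two of the laws are not rigid. Rename them $p$ and a multiple of $p+M\delta_0$, with $M\ne0$. A rank-one update of the Hankel determinants, as in [17], shows that adding $M\delta_0$ multiplies $h_n$ by $u_{n+1}/u_n$, where
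$$u_n=1+M\sum_{j<n}P_j(0)^2/h_j.$$
The sum is the maximum of $P(0)^2/\|P\|^2$ over degrees below $n$, and is at most $1/p(0)$. The test polynomial $\prod_{1\le j<n/2}(1-x^2/j^2)$ is bounded by $e^{\pi|x|}$. It shows that $u_n\to1+M/p(0)>0$ faster than any exponential.

The quotient of the two sequences $h_{2k+2}/h_{2k}$ is $t_k=u_{2k+4}u_{2k}/u_{2k+2}^2$. By Theorem 2, $(t_k-1)\in\mathcal N$ with $g(k)\neq0$ for large $k$. By Lemma 1(b), $t_k=1$ for large $k$. So the convergent sequence $\log u_{2k}$ is eventually affine, hence eventually constant. This is impossible, because $P_{2k}(0)\ne0$ for a symmetric law. ∎

### A.4 The Symmetric Skellam Distribution

**Proposition 1.** *For $p=PD(\theta,\theta)$, the sequence $(h_{2n+2}/h_{2n})$ is not in $\mathcal N$.*

We interpolate a normalized version of $h_{2n}$ by an analytic function of $\nu$. It is the sum of a part that is bounded on a whole quadrant and a nonzero part of size about $1/\Gamma(\nu+1)$. The second part will be incompatible with membership in $\mathcal N$.

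**Step 1. A representation of $1/I_x$.** Let
$$\varphi(u)=\sum_{m\ge1}\frac{\theta^{2m}(1-e^{-u})^{m-1}}{m!\,(m-1)!}.$$
By the beta integral, the sum in (1) equals $1+\int_0^\infty e^{-(x+1)u}\varphi(u)\,du$. We have $|\varphi|\le M$ on $\operatorname{Re}u\ge0$ for some $M$. So the convolution series $\psi=\sum_{m\ge1}(-1)^m\varphi^{*m}$ is entire and satisfies $|\psi(u)|\le Me^{M|u|}$ there. With $\tau=\theta e^t$, put
$$\rho(t)=\tau e^{-\tau}\Big\{1+\int_0^\infty e^{-\tau v}\frac{\psi(\log(1+v))}{1+v}\,dv\Big\}.$$
Then $\rho(t)=O(e^{M|t|})$ as $t\to-\infty$, and Fubini's theorem gives
$$1/I_x(2\theta)=\int_{\mathbb R}e^{xt}\rho(t)\,dt\qquad(x>M).\tag{6}$$
Rotating the ray of integration within $|\arg v|\le\pi/2$ shows that $\rho$ is analytic on $|\operatorname{Im}t|<\pi$ and that
$$\rho(t)=\tau e^{-\tau}\{1+O(1/\tau)\}\qquad(|\tau|\to\infty,\ |\arg\tau|\le3\pi/4).\tag{7}$$

The function $\rho$ is not odd. Otherwise the right side of (6) would be an odd entire function of $x$, and analytic continuation would give $1/I_0(2\theta)=0$.

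For $x\in\mathbb Z$, let $e(x)=1/I_{|x|}(2\theta)-2\int_0^\infty\cosh(xt)\rho(t)\,dt$. With the odd function $\rho_-(t)=\rho(-t)-\rho(t)$, (6) gives
$$e(x)=\int_0^1e^{-|x|t}\rho_-(t)\,dt+O(e^{-|x|})=O(x^{-2}).$$
So $\hat e(\omega)=\sum_xe(x)\cos x\omega$ is real and continuous. For $0<\omega\le\pi$ it is an analytic function on $\mathbb R$ plus
$$\frac12\int_{-1}^1\coth\Big(\frac{t-i\omega}2\Big)\rho_-(t)\,dt.$$
Pushing this contour below the real axis shows that the restriction of $\hat e$ to $\omega>0$ continues analytically across $0$.

Put $y=2\cosh(t/2)$, with $t>0$ for $y>2$, and $t=i\omega$, $0<\omega<\pi$, for $0<y<2$. Fourier inversion gives
$$\frac1{I_{|x|}(2\theta)}=\int_0^\infty\cosh(xt)\,r(y)\,dy,\qquad r(y)=\begin{cases}4\rho(t)/\sqrt{y^2-4},&y>2,\\[2pt]2\hat e(\omega)/(\pi\sqrt{4-y^2}),&0<y<2.\end{cases}\tag{8}$$
Let $r_+$ be the continuation of $r$ from $y>2$ to the right half-plane slit along $(0,2]$, with boundary values taken from above. On $(0,2)$,
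$$\sqrt{4-y^2}\,(r-r_+)=\tfrac2\pi\hat e(\omega)+4i\rho(i\omega).$$
The right side is analytic at $\omega=0$. Its imaginary part $2\{\rho(i\omega)+\rho(-i\omega)\}$ is not identically zero. Hence, for some $C_*\ne0$ and $\gamma\ge-1/2$,
$$r(y)-r_+(y)\sim C_*(2-y)^\gamma\qquad(y\uparrow2).\tag{9}$$

**Step 2. A Gram matrix.** Put $s=\zeta+\zeta^{-1}-2$, and define $\eta_k$ by $\sum_x\eta_k(x)\zeta^x=s^ke^{2\theta s}$. The even function $f_k=\eta_k/p$ lies in $L^2(p)$. It is orthogonal to polynomials of degree below $2k$, and $\langle f_k,x^{2k}\rangle=(2k)!$.

The $f_k$ are complete among even functions. Indeed, let an even $f$ be orthogonal to all of them. Then all even central differences of the even sequence $f*\eta_0$ vanish at $0$, so $f*\eta_0=0$. Convolving with the coefficients of $e^{-2\theta s}$ gives $f=0$. This is justified because $|f(x)|\le C^{1+|x|}\sqrt{|x|!}$, while the convolution of the two absolute coefficient sequences is at most $C^{1+|x|}/|x|!$.

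By counting codimensions, the closed span of $f_n,f_{n+1},\dots$ consists of all even functions orthogonal to the polynomials of degree below $2n$. It contains $P_{2n}$, and $\langle P_{2n},f_{n+k}\rangle=(2n)!\,1_{\{k=0\}}$. Therefore
$$h_{2n}=e^{-2\theta}(2n)!^2\,(G(n)^{-1})_{00},\qquad G_{kl}(n)=\sum_x\frac{\eta_{n+k}(x)\eta_{n+l}(x)}{I_{|x|}(2\theta)}\quad(k,l\ge0),\tag{10}$$
provided that a diagonal rescaling of $G(n)$ is bounded and invertible on $\ell^2$. Step 3 verifies this for large $n$.

Let $s_\pm$ be the values of $s$ at $\zeta=e^{t/2\pm i\alpha}$, and put $z=2\cos\alpha$ and $\xi=y-z$. Then
$$s_+s_-=\xi^2,\qquad s_++s_-=yz-4.$$
So $V_{kl}=\frac12(s_+^ks_-^l+s_+^ls_-^k)$ is a polynomial in $(y,z)$, bounded by $C^{k+l}$ on each compact set. Let $\Lambda(dz)=dz/(\pi\sqrt{4-z^2})$ on $[-2,2]$. By (8) and Parseval's identity, $G(n)$ is the value at $\nu=n$ of
$$G_{kl}(\nu)=\int\!\!\int_0^\infty|\xi|^{2\nu}V_{kl}(y,z)\,e^{2\theta(yz-4)}r(y)\,dy\,\Lambda(dz).\tag{11}$$
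This is analytic on $\mathbb H_0$ and real for real $\nu$.

**Step 3. Splitting the matrix.** Fix $\Theta=0.9$ and a large $\xi_0$. Let $G^0$ be the integral (11) with $\xi$ running from $\xi_0e^{i\Theta}$ to $+\infty$, and with $\xi^{2\nu}r_+$ in place of $|\xi|^{2\nu}r$. In the remainder $G^1=G-G^0$, the variable $y$ runs along the real axis from $0$ to $z+\xi_0$, and then along the arc $|\xi|=\xi_0$ to $z+\xi_0e^{i\Theta}$.

For $|\xi|\ge\xi_0$, put $w=z+(z^2-4)/\xi$. Then $V_{kl}=\xi^{k+l}T_{|k-l|}(w/2)$, where $T_m$ is the Chebyshev polynomial. The map $z\mapsto w$ fixes $\pm2$, and $\Lambda(dz)=\{1+O(1/\xi)\}\Lambda(dw)$ with a factor analytic in $|w|\le3$. By (7), for a constant $B>0$,
$$e^{2\theta(yz-4)}r_+(y)=2B\theta\xi\,e^{-\theta\xi^2}e^{\theta w^2}\{1+O(1/\xi)\}\qquad(|w|\le3,\ |\arg\xi|\le1).$$
Change variables from $z$ to $w$ for real $\xi$, and continue analytically in $\xi$. Chebyshev coefficients of analytic functions decay geometrically. So, with $\tau=\theta\xi^2$, $\tau_0=\theta\xi_0^2$ and $\mu=\nu+1+(k+l)/2$,
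$$G^0_{kl}=B\theta^{1-\mu}\int_{\tau_0e^{2i\Theta}}^{+\infty}\tau^{\mu-1}e^{-\tau}\{S_{kl}+O(|\tau|^{-1/2}e^{-c|k-l|})\}\,d\tau,$$
where the error term is analytic in $\tau$ and
$$S_{kl}=\frac1\pi\int_0^\pi\cos((k-l)\chi)\,e^{4\theta\cos^2\chi}d\chi.$$
The Toeplitz operator $S$ is bounded and $S\ge I$. Put $H_\infty=(S^{-1})_{00}>0$.

Let $\nu\to\infty$ in the quadrant $Q=\{\operatorname{Re}\nu\ge0,\operatorname{Im}\nu\ge0\}$. The main term of the integral is $S_{kl}\Gamma(\mu)\{1+O(e^{-c|\mu|})\}$. Indeed, the missing segment from $0$ contributes $O(\tau_0^{\operatorname{Re}\mu}e^{-2\Theta\operatorname{Im}\mu})$, and $2\Theta>\pi/2$.

For the error term, put $\tau=\mu e^v$ and use the path
$$\operatorname{Im}v=-\operatorname{sgn}(\operatorname{Re}v)\min(|\operatorname{Re}v|/3,\epsilon)$$
with a small fixed $\epsilon$. On it, both the real part and minus the imaginary part of $e^v-1-v$ are at least $c\min(|v|^2,1)$. Both grow exponentially as $\operatorname{Re}v\to+\infty$. On the left, the path meets $|\tau|=\tau_0$ after a length $O(\log|\mu|)$, and $|\tau^\mu|$ does not increase on the arc from there to $\tau_0e^{2i\Theta}$. By Stirling's formula, the error is $O(|\Gamma(\mu)||\mu|^{-1/2}e^{-c|k-l|})$.

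Set $D_k=\{B\theta^{-\nu-k}\Gamma(\nu+k+1)\}^{1/2}$, and let a tilde denote division of the $(k,l)$ entry by $D_kD_l$. For large $|\nu|$, the ratio
$$\Gamma(\mu)\big/\{\Gamma(\nu+k+1)\Gamma(\nu+l+1)\}^{1/2}$$
has modulus at most 1, since $\operatorname{Re}(\log\Gamma)''>0$ at large arguments with real part at least 1. For fixed $k-l$ it tends to 1, uniformly in $k$. Schur's test now gives
$$\|\tilde G^0(\nu)-S\|\to0\qquad(\nu\to\infty\text{ in }Q).\tag{12}$$

On $Q$ we also have $|G^1_{kl}|\le C^{1+\operatorname{Re}\nu+k+l}$ and $|D_0/D_k|\le(\theta/|\nu|)^{k/2}$. So for some $L>1$ and all large $\nu\in Q$,
$$\|\tilde G^1(\nu)\|\le C\varepsilon(\nu),\qquad\varepsilon(\nu)=|L^\nu/\Gamma(\nu+1)|.\tag{13}$$

Let $Z(\nu)=\nu\log(\nu/eL)$. For large $R$, put
$$\Omega=\{\nu\in\mathbb H_0:|\nu|>eL,\ \operatorname{Re}Z(\nu)>R\}.$$
The map $Z$ takes $\Omega$ conformally onto $\mathbb H_R$. Its inverse is $eL\exp W(Z/eL)$, where $W$ is the principal Lambert function. The domain $\Omega$ contains the far part of every closed sector in $|\arg\nu|<\pi/2$, and lies in any prescribed $\mathbb H_\sigma$ once $R$ is large. Stirling's formula gives
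$$\varepsilon(\nu)\asymp|\nu|^{-1/2}e^{-\operatorname{Re}Z(\nu)}.$$
By (12), (13) and complex conjugation, $H(\nu)=(\tilde G(\nu)^{-1})_{00}$ and $H(\nu+1)$ are bounded and analytic on $\Omega$, and tend to $H_\infty$. Likewise $H^0(\nu)=(\tilde G^0(\nu)^{-1})_{00}$ is bounded and analytic for large $\nu\in Q$.

**Step 4. The size of $\Delta=H^0-H$.** By the resolvent identity, $\Delta=(v^0)^\top\tilde G^1v$ on $\Omega\cap Q$, where $v^0$ and $v$ are the zeroth columns of the two inverses. In particular, $\Delta=O(\varepsilon)$. Moreover, $D_0^2\Delta$ is the integral defining $G^1$ with $V_{kl}e^{2\theta(yz-4)}$ replaced by
$$U_\nu(y,z)=e^{2\theta(yz-4)}\sum_{k,l}\frac{D_0^2}{D_kD_l}v_k^0v_lV_{kl}(y,z).$$
This entire function tends locally uniformly to $H_\infty^2e^{2\theta(yz-4)}$.

Choose $\beta_0<\pi/2$ with $\Theta\tan\beta_0>\log\xi_0$. Let $\beta=\arg\nu$ stay in a compact subset of $(\beta_0,\pi/2)$. Deform the part of the contour that starts at $y=2$ as follows.

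- If $z\le0$, first return along the upper edge of the slit to $y=1.9$.
- For every $z$, then follow the circle $|\xi|=\text{const}$ to argument $\Theta$.
- Finally, follow the ray $\arg\xi=\Theta$ to $\xi_0e^{i\Theta}$.

The new contour stays in $\operatorname{Re}y>0$, because $3.9\cos\Theta>2$. The singularities of $r$ and $r_+$ at $2$ are uniformly integrable along it. Except for $z\le0$ and $1.9\le y\le2$, the power of $\xi$ has modulus at most $3.9^{2\operatorname{Re}\nu}$. Hence
$$D_0^2\Delta=\int_{-2}^0\int_{1.9}^2(y-z)^{2\nu}U_\nu\,(r-r_+)\,dy\,\Lambda(dz)+O(3.9^{2\operatorname{Re}\nu}).$$
Substitute $y=2-a/|\nu|$ and $z=-2+b/|\nu|$. By (9) and dominated convergence, the double integral is asymptotic to a nonzero constant times
$$16^\nu|\nu|^{-\gamma-3/2}\int_0^\infty\!\!\int_0^\infty a^\gamma b^{-1/2}\exp\{-e^{i\beta}(a+b)/2\}\,da\,db.$$
The last factor is a product of gamma integrals and is not zero. So in these sectors
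$$|\Delta(\nu)|\asymp\frac{|\nu|^{-\gamma-3/2}(16\theta)^{\operatorname{Re}\nu}}{|\Gamma(\nu+1)|},\qquad\Delta(\nu+1)=o(\Delta(\nu)).\tag{14}$$

**Step 5. The contradiction.** Suppose that $(h_{2n+2}/h_{2n})\in\mathcal N$. By (10), this sequence is a rational function of $n$ times $H(n+1)/H(n)$. So there are bounded analytic $f$ and $g\not\equiv0$ on a half-plane such that
$$g(\nu)H(\nu+1)=f(\nu)H(\nu)\tag{15}$$
at all large integers. Since $\sum1/Z(n)=\infty$, (F1) in the variable $Z$ shows that (15) holds throughout $\Omega$.

For large $\sigma$, the function $J(\nu)=g(\nu)H^0(\nu+1)-f(\nu)H^0(\nu)$ is bounded and analytic on the quadrant $\sigma+Q$. On the part of this quadrant inside $\Omega$, (15) gives
$$J(\nu)=g(\nu)\Big\{\Delta(\nu+1)-\frac{H(\nu+1)}{H(\nu)}\Delta(\nu)\Big\}=O(\varepsilon(\nu)).\tag{16}$$
On the rest of the quadrant, $1/\varepsilon(\nu)\le C|\nu|^{1/2}$. Therefore
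$$J_1(\nu)=J(\nu)\,\Gamma(\nu+1)L^{-\nu}/\nu$$
is bounded on the whole quadrant. On the vertical edge it is $O(e^{-\operatorname{Im}\nu})$, by Stirling's formula. Phragmén–Lindelöf, applied to $e^{-i\nu}J_1$, gives $|J_1(\nu)|\le Ce^{-\operatorname{Im}\nu}$ throughout the quadrant.

Together with (14) and (16), this yields
$$\limsup_{x\to\infty}x^{-1}\log|g(\sigma+xe^{i\beta})|\le\cos\beta\,\log\frac L{16\theta}-\sin\beta\qquad(\beta_0<\beta<\pi/2).$$
As $\beta\uparrow\pi/2$, this contradicts (F2). ∎

### A.5 Proof of Theorem 1

The pairs described in the theorem are clearly Lancaster pairs. For the converse, every Skellam law is rigid, by Theorem 3(a) if it is asymmetric, and by Theorem 2 and Proposition 1 if it is symmetric.

Let $(X,Y)$ be a Lancaster pair. Both margins satisfy (C2) with $\ell(x)\sim\log x$, so the bound in (P4) applies in both directions. Hence the forward and backward slopes $A,A'$ exist and lie in $[-1,1]$, and (P3) applies to them. Take $A$ and $A'$ independent.

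Let $X'$ be a conditionally independent copy of $X$ given $Y$. Then $(X,X')$ is a Lancaster pair with slope $AA'$, so $AA'\in\{-1,0,1\}$.

If $AA'=0$ almost surely, then for $n\ge1$,
$$E\big[E(P_n(X)\mid Y)^2\big]=E[P_n(X)P_n(X')]=0.$$
So $X$ and $Y$ are independent.

Otherwise, both $A$ and $A'$ take values in $\{-1,0,1\}$, and each is nonzero with positive probability. If $P(A=\delta)>0$ with $\delta=\pm1$, then (P3) gives, for some $L$ and all large $|x|$,
$$P(X=x)\le C\max_{|j|\le L}P(Y=\delta x+j).$$
By (2), this means $\theta_1\le\theta_3$ and $\theta_2\le\theta_4$ when $\delta=1$, and $\theta_1\le\theta_4$ and $\theta_2\le\theta_3$ when $\delta=-1$. The same argument for $A'$ gives $\theta_3+\theta_4\le\theta_1+\theta_2$. So these inequalities are equalities, and $Y$ has the law of $\delta X$ whenever $P(A=\delta)>0$.

After replacing $Y$ by $-Y$ if necessary, the margins are equal. The pair (3) with $\phi_\pm=P(A=\pm1)$ is then a Lancaster pair with the same margins and slope. By (P2), it has the same law as $(X,Y)$. ∎

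### A.6 Proof of Theorem 4

Put $\Phi(x,u)=E[e^{iuY}\mid X=x]$, $s(u)=4\sin^2(u/2)$ and
$$E_k(u)=s(u)^{-k}\sum_x(-1)^x\binom{2k}{k+x}\Phi(x,u).$$
The sum annihilates polynomials in $x$ of degree below $2k$, so $E_k$ is entire and periodic. For large $L$, (P4) gives $|\Phi(x,u)|\le C_L(1.1e^L)^{|x|}$ on $|\operatorname{Im}u|=L$. The binomial theorem and the maximum principle then give
$$|E_k(u)|\le C_L\{1.1\coth^2(L/2)\}^k\le C_L2^k\qquad(|\operatorname{Im}u|\le L).$$

Let $\alpha_1,\dots,\alpha_m$ be the values of $A$, and suppose that one of them, $\alpha$, has $0<|\alpha|<1$. Take a Schwartz function $\chi$ with $\chi(0)=1$ whose Fourier transform is supported in $[-1,1]$. For small $\delta$ and large $N$, put
$$I=[\delta,3\delta],\qquad a=\frac{s(2\alpha\delta)}{s(2\delta)},\qquad f(v)=\chi(N(v-a))=\sum_kf_kv^k.$$
Since $|f_k|\le CN^k/k!$, the entire function $F=\sum_kf_kE_k$ satisfies $|F|\le C_Le^{2N}$ on $|u|\le L$.

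For $u\in I$ we have $F(u)=\sum_x\mu_u(x)\Phi(x,u)$, where $\mu_u$ is the sequence of Fourier coefficients of $q(v)=f(s(v)/s(u))$. The function $q$ consists of two bumps of width of order $\delta/N$. Thus $\|q\|_2^2\le C\delta/N$ and $\|q'\|_2^2\le CN/\delta$, with $C$ independent of $\delta$ and $N$. Cauchy–Schwarz gives
$$\|\mu_u\|_1\le|\mu_u(0)|+C(\|q\|_2\|q'\|_2)^{1/2}\le C,$$
and $\|\mu_u\|_\infty\to0$ as $N\to\infty$. By (P1) and (P3), as $|x|\to\infty$,
$$\Phi(x,u)=\sum_jP(A=\alpha_j)e^{i\alpha_jxu}+O(u)+o(1).$$
Hence $|F|\le C$ on $I$, and as $N\to\infty$,
$$F(u)=\sum_jP(A=\alpha_j)\,f\big(s(\alpha_ju)/s(u)\big)+O(\delta)+o(1).$$

Now $s(\alpha u)/s(u)=\alpha^2\{1+(1-\alpha^2)u^2/12+\cdots\}$ has a nonzero derivative $\kappa$ at $u=2\delta$. So for each fixed $b$,
$$F(2\delta+b/N)=P(|A|=|\alpha|)\,\chi(\kappa b)+O(\delta)+o(1).$$
Fix $\delta$ small and then $b$ large. We obtain $|F(2\delta+b/N)-F(2\delta)|\ge c$ for all large $N$.

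On the other hand, apply the two-constants theorem to $\{|u|<L\}\setminus I$. Near $2\delta$ it gives
$$\log|F(u)|\le C+\epsilon_L|\operatorname{Im}u|\,(2N+\log C_L),$$
where $\epsilon_L\to0$ as $L\to\infty$. Cauchy's estimate on discs of radius $1/(\epsilon_LN)$ yields $|F'|\le C\epsilon_LN$ at real points near $2\delta$, for large $N$. Thus $c\le Cb\,\epsilon_L$, which is false for large $L$. ∎
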